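# Cooperative Inverse Reinforcement Learning Without Simulation

Claude

*Autonomous unpublished manuscript*

## Abstract

A robot that assists a human must plan together with a partner who knows the reward function. Hadfield-Menell et al. (2016) model this as a *cooperative inverse reinforcement learning* (CIRL) game and reduce it to a POMDP on pairs of world states and reward parameters. Their proof has a coordinator and the two players simulate one another. We show that no simulation is needed. If the coordinator's observation repeats the robot's action, then a policy pair and a POMDP policy are the same function with its arguments regrouped. This proves the reduction in both directions, for arbitrary CIRL games, in one paragraph. We also give a direct proof that the robot's belief is a sufficient statistic, valid for infinite parameter sets, and a three-type example in which expert demonstration is suboptimal.

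## 1 Introduction

A strategy, wrote von Neumann and Morgenstern (1944), gives a player "*a plan which specifies what choices he will make in every possible situation.*" In other words, it is a table. Imagine a human who wants either tea or coffee, and a robot that does not know which. Her table has a row for each thing the two of them might have seen so far, and a column for each drink. The robot's table has the same rows and a single column.

Now lay the tables side by side. Each row holds a complete instruction for the team: what she does if she wants tea, what she does if she wants coffee, and what the robot does. One can find the right row without knowing her preference. The joined table is therefore a policy for a single decision maker who does not know it. Cutting the table apart returns the two policies we started with.

**Reduction to a POMDP.** The main theorem of Hadfield-Menell et al. (2016) says that a CIRL game with states $\mathcal S$ and reward parameters $\Theta$ reduces to a POMDP with $|\mathcal S|\cdot|\Theta|$ hidden states. Their proof is the shortest earlier one we know. It makes four simulation arguments, one in each direction between a coordinator and each player. We keep their states and actions and add one entry to the observation. The rows of the POMDP's table are then exactly the histories of the game, and one invertible formula replaces all four arguments (Theorem 1). The theorem was never deep, and the saving is correspondingly modest. The construction is theirs, and our contribution is the way it is verified.

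**Sufficient statistics.** The original paper concludes that optimal play needs only the world state and the robot's belief. For this it cites the theory of finite POMDPs, although its examples have a continuum of parameters. We give an exchange argument that allows any parameter set and uses no Bellman equation (Corollary 1).

**Apprenticeship learning.** The original paper also shows that demonstrating like an expert can be a mistake. Three parameter values and two actions per player suffice to show this (Theorem 2). The proof of Theorem 1 uses neither of these further results.

## 2 Related Work

The ideas we use come from three areas: assistance games, decentralized control, and the study of stationary policies.

**Assistance games.** The closest work is Hadfield-Menell et al. (2016). The formula that turns a human policy into a decision rule appears there, as one of the four simulations. Our observation is that, with the right observation space, this formula is invertible and does the work of the other three. Malik et al. (2018) start from the same reduction and avoid enumerating decision rules during value iteration. Lazarski and Fisac (2026) identify games that one round of best responses solves. These two papers make planning faster, whereas we make no claim about running time.

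**Common information.** The coordinator is due to Nayyar et al. (2013), who treat much more general teams. Their coordinator's policy reads its own earlier prescriptions, so translating it into the players' policies requires reconstructing those prescriptions. Sokota et al. (2021) describe this as each player running a copy of the coordinator. Khan and Subramanian (2023) note that a deterministic coordinator's history is a function of the common history. We use conditional plans (Kaelbling et al., 1998) and arrange that the two histories are equal. Regrouping a function's arguments is *currying* (Schönfinkel, 1924). Giving each private type its own column recalls the treatment of types as separate players in Harsanyi (1967–68).

**Stationary policies.** Smallwood and Sondik (1973) show that beliefs suffice in finite POMDPs with a finite horizon. Blackwell (1965) develops the general theory of stationary policies under discounting. Making choices consistent by well-ordering them is a familiar device from proofs of positional determinacy. A recent use in dynamic programming is Theorem 5.2 of arXiv:2612.16439. We apply the device to the coordinator's actions and do not claim it as new.

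## 3 Cooperative Inverse Reinforcement Learning as a POMDP

We recall the game, state the reduction and its consequence for beliefs, and then turn to apprenticeship learning. All proofs are in the appendix.

### 3.1 CIRL Formulation

**Definition 1** (Hadfield-Menell et al., 2016). A *CIRL game* $M$ between a human $\mathbf H$ and a robot $\mathbf R$ consists of:

- world states $\mathcal S$ and action sets $\mathcal A^{\mathbf H}$, $\mathcal A^{\mathbf R}$;
- a transition kernel $T(s'\mid s,a^{\mathbf H},a^{\mathbf R})$;
- reward parameters $\Theta$ and a shared reward $R(s,a^{\mathbf H},a^{\mathbf R};\theta)$;
- an initial distribution $P_0$ on $\mathcal S\times\Theta$ and a discount $\gamma\in[0,1]$.

Both players see all states and past actions, and only $\mathbf H$ sees $\theta$. The set of *histories* is
$$\mathcal H=\mathcal S\times(\mathcal A^{\mathbf H}\times\mathcal A^{\mathbf R}\times\mathcal S)^*.$$
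We write $s(h)$ for the last state of $h$ and $|h|$ for its number of steps. A *policy pair* consists of maps
$$\pi^{\mathbf H}:\mathcal H\times\Theta\to\mathcal A^{\mathbf H},\qquad \pi^{\mathbf R}:\mathcal H\to\mathcal A^{\mathbf R}.$$

Play starts from $(s_0,\theta)\sim P_0$. At history $h$ the players take the actions $a^{\mathbf H}=\pi^{\mathbf H}(h,\theta)$ and $a^{\mathbf R}=\pi^{\mathbf R}(h)$, and then
$$
r=R(s(h),a^{\mathbf H},a^{\mathbf R};\theta),\qquad
s'\sim T(\cdot\mid s(h),a^{\mathbf H},a^{\mathbf R}),\qquad
h\leftarrow h\,(a^{\mathbf H},a^{\mathbf R},s'). \tag{1}
$$
The *value* of the pair is $\mathbb E\sum_t\gamma^t r_t$, whenever this is defined.

The sets may be arbitrary measurable spaces, with all maps measurable. A map $h\mapsto\delta_h$ whose values are functions of $\theta$ counts as measurable when $(h,\theta)\mapsto\delta_h(\theta)$ is measurable. For countable sets these conditions are vacuous.

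### 3.2 Structural Results for Optimal Policy Pairs

**Definition 2.** The POMDP $M_{\mathbf C}$ has hidden states $\mathcal S\times\Theta$, initial distribution $P_0$, initial observation $s_0$, and discount $\gamma$. An action is a pair $(\delta,a^{\mathbf R})$, where $\delta:\Theta\to\mathcal A^{\mathbf H}$ is a *decision rule* and $a^{\mathbf R}\in\mathcal A^{\mathbf R}$. In state $(s,\theta)$ this action

- pays $R(s,\delta(\theta),a^{\mathbf R};\theta)$;
- leads to $(s',\theta)$, where $s'\sim T(\cdot\mid s,\delta(\theta),a^{\mathbf R})$;
- produces the observation $(\delta(\theta),a^{\mathbf R},s')$.

The observation is a function of the action and the new state, so this is a POMDP in the usual form. A *policy* $\sigma$ is a conditional plan, that is, a map from observation sequences to actions.

The only change from the original coordination POMDP is the entry $a^{\mathbf R}$ in the observation. It tells the coordinator nothing new. Its purpose is to make the set of observation sequences equal to $\mathcal H$.

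**Theorem 1.** *For every CIRL game $M$, the POMDP $M_{\mathbf C}$ has $|\mathcal S|\cdot|\Theta|$ hidden states, and*
$$\sigma(h)=\big(\pi^{\mathbf H}(h,\cdot),\ \pi^{\mathbf R}(h)\big) \tag{2}$$
*is a bijection between the policy pairs of $M$ and the policies of $M_{\mathbf C}$. Corresponding policies give the same joint distribution to $\theta$, the history and the rewards. In particular they have the same value, and optimal pairs correspond to optimal policies.*

**Remark 1.** The original statement asks only that every pair be matched by a POMDP policy. A POMDP that simply revealed $\theta$ would do that. What makes the result a reduction is the converse, which the original proof also supplies. Theorem 1 contains both directions.

**Remark 2.** As in any POMDP, a policy gains nothing by reading its own past actions or by randomizing. Appendix A.1 recalls why.

Given a policy pair and a history $h$ of positive probability, the robot's *belief* $b(h)$ is the conditional distribution of $\theta$ given $h$. Since $T$ does not involve $\theta$, seeing $a^{\mathbf H}$ under the rule $\delta$ just conditions the belief on $\{\theta:\delta(\theta)=a^{\mathbf H}\}$. Both players can therefore track it.

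An optimal pair need not exist without some assumptions. Call a game *terminating* if there is an $N$ such that, from any state and under any actions, all rewards from step $N$ onward vanish. This includes finite horizons, with time recorded in the state.

**Corollary 1.** *Let $\mathcal S$, $\mathcal A^{\mathbf H}$ and $\mathcal A^{\mathbf R}$ be finite, let $R$ be bounded, and let $\Theta$ be arbitrary. Suppose that $\gamma<1$ or that the game is terminating. Then there are an optimal pair and functions $f^{\mathbf H},f^{\mathbf R}$ such that*
$$\pi^{\mathbf H}(h,\theta)=f^{\mathbf H}(s(h),b(h),\theta),\qquad \pi^{\mathbf R}(h)=f^{\mathbf R}(s(h),b(h))$$
*at every history of positive probability.*

The idea is that two histories with the same state and belief pose the same problem, so their continuations are interchangeable. An optimal policy that always breaks ties in the same order must act alike at both.

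### 3.3 Apprenticeship Learning

An *apprenticeship* game is a turn-based CIRL game in which a learning phase is followed by a deployment phase, where $\mathbf R$ acts alone. The *expert* policy $\pi^{\mathbf E}$ maximizes $\mathbf H$'s immediate reward on her turn.

**Example.** The parameter $\theta$, uniform on $\{-1,1,5\}$, measures how much $\mathbf H$ likes a blend of coffee. In the learning phase she chooses whether to brew a cup: she picks $x\in\{0,1\}$, with reward $\theta x$. In the deployment phase $\mathbf R$ chooses whether to order a crate: it picks $y\in\{0,1\}$, with reward $2(\theta-2)y$. The game then ends, and $\gamma=1$. Each player's action has no effect during the other's turn.

A human who likes the blend only a little does better to skip the cup, since brewing it would bring the crate.

**Theorem 2.** *In this apprenticeship game, $\pi^{\mathbf E}$ is not a best response to any best response to $\pi^{\mathbf E}$.*

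This gives Theorem 3 of Hadfield-Menell et al. (2016). Their example uses the robot's reply to an action that the expert takes with probability zero. Here both actions have positive probability, so the robot's replies are forced.

## 4 Conclusion and Future Work

The reduction of CIRL to a POMDP needs only a regrouping of arguments, once the coordinator's observations are the histories of the game. Our POMDP has the same exponentially large action set as the original, so the computational difficulty is unchanged. The reduction also assumes that the players have agreed on their plans beforehand. Two tables in the sense of von Neumann and Morgenstern can always be laid side by side. How a human and a robot come to write compatible ones is a harder question, and we leave it open.

## Appendix: Proofs

### A.1 The Reduction

**Proof of Theorem 1.** The hidden states are $\mathcal S\times\Theta$ by definition. The observation sequences are the elements of $\mathcal H$, so a policy is a map $\sigma(h)=(\delta_h,a_h)$ on $\mathcal H$. Hence (2) is a bijection, with inverse
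$$\pi^{\mathbf H}(h,\theta)=\delta_h(\theta),\qquad \pi^{\mathbf R}(h)=a_h .$$
When $M_{\mathbf C}$ has produced the observations $h$, its state is $(s(h),\theta)$. Substituting $\delta_h(\theta)=\pi^{\mathbf H}(h,\theta)$ and $a_h=\pi^{\mathbf R}(h)$ into Definition 2 gives exactly (1). Both models start from $P_0$, so $(\theta,h_t)$ is the same Markov chain in both, with the same rewards. ∎

**Proof of Remark 2.** Suppose a deterministic policy $\tau$ also reads its past actions. For a history $h_t$ with proper prefixes $h_0,\dots,h_{t-1}$, set
$$\sigma(h_t)=\tau\big(h_t,\sigma(h_0),\dots,\sigma(h_{t-1})\big).$$
This conditional plan takes the same actions as $\tau$. A randomized policy is deterministic once its independent random seed is fixed, so its value is an average of values of conditional plans. ∎

### A.2 Sufficient Statistics

**Proof of Corollary 1.** By Theorem 1 we may pass freely between pairs and policies of $M_{\mathbf C}$. There are finitely many histories of each length, so we can list them as $g_1,g_2,\dots$ in order of nondecreasing length. The hypotheses give numbers $\varepsilon_n\to0$ with the following property: from any initial distribution, two policies that agree on all histories of length less than $n$ have values within $\varepsilon_n$ of each other.

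*An optimal policy exists.* For finite $\Theta$ this is immediate, since the value is continuous on a compact product of finite sets.

For general $\Theta$, take $\eta\in(\mathcal A^{\mathbf H})^{\mathcal H}$ and $\rho\in(\mathcal A^{\mathbf R})^{\mathcal H}$. Let $J(s,\theta,\eta,\rho)$ be the value of following them from $(s,\theta)$. Both product spaces are compact and metrizable. The function $J$ is measurable in $\theta$, and it is continuous in $(\eta,\rho)$ uniformly in $(s,\theta)$. A maximum of $J$ over $\eta$, even with finitely many coordinates of $\eta$ fixed, equals a supremum over a countable dense set. It is therefore measurable in $\theta$. The function
$$F(\rho)=\mathbb E_{P_0}\max_\eta J(s_0,\theta,\eta,\rho)$$
is continuous, so it has a maximizer $\rho^*$. No pair has value above $F(\rho^*)$.

Order $\mathcal A^{\mathbf H}$. For each $(s,\theta)$, choose $\eta_{s,\theta}(g_1),\eta_{s,\theta}(g_2),\dots$ in turn, always taking the first action that leaves $\max_\eta J(s,\theta,\eta,\rho^*)$ attainable. Each choice is measurable in $\theta$, and $\eta_{s,\theta}$ attains the maximum by continuity. Put $\pi^{\mathbf H}(h,\theta)=\eta_{s_0,\theta}(h)$, where $s_0$ is the first state of $h$. Then $(\pi^{\mathbf H},\rho^*)$ has value $F(\rho^*)$.

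*Breaking ties.* Well-order the actions of $M_{\mathbf C}$. Choose $\sigma(g_1),\sigma(g_2),\dots$ in turn, always taking the least action such that some optimal policy agrees with all choices so far. For every $n$, the policy $\sigma$ agrees with an optimal policy on all histories of length less than $n$. Its value is thus within $\varepsilon_n$ of the optimum for every $n$, so $\sigma$ is optimal.

*Exchanging continuations.* Assume $\gamma>0$. Let $h$ and $h'$ have positive probability under $\sigma$, with the same state $s$ and the same belief $b$. Write $\sigma_h$ for the continuation of $\sigma$ at $h$, so that $\sigma_h(sz)=\sigma(hz)$ for every string $z$ of observations. Let $W(\tau)$ be the value of a policy $\tau$ started from $s$ with $\theta\sim b$.

The probability of $h$ and the belief there depend only on actions at proper prefixes of $h$. So replacing the continuation at $h$ by $\tau$ changes the value of $\sigma$ by
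$$\gamma^{|h|}\Pr(h)\,\big(W(\tau)-W(\sigma_h)\big).$$
Since $\sigma$ is optimal, $\sigma_h$ maximizes $W$. The same holds for $\sigma_{h'}$.

Suppose $\sigma(h)<\sigma(h')$, and replace the continuation at $h'$ by $\sigma_h$. The new policy is optimal. It agrees with $\sigma$ at every history listed before $h'$, and it takes a smaller action at $h'$. This contradicts the choice of $\sigma(h')$. By symmetry, $\sigma(h)=\sigma(h')$.

At histories of positive probability, $\sigma(h)$ is therefore a function $(\delta_{s,b},a_{s,b})$ of the state and belief. Take $f^{\mathbf H}(s,b,\theta)=\delta_{s,b}(\theta)$ and $f^{\mathbf R}(s,b)=a_{s,b}$.

Finally, if $\gamma=0$, only histories of length zero affect the value, and they have distinct states. Read $f^{\mathbf H},f^{\mathbf R}$ off $\sigma$ at their states and beliefs, and assign a fixed pair of actions elsewhere. The pair that follows these functions is optimal. ∎

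### A.3 Apprenticeship Learning

**Proof of Theorem 2.** The expert plays $x=0$ when $\theta=-1$, and $x=1$ when $\theta\in\{1,5\}$. The conditional mean of $2(\theta-2)$ is $-6$ after $x=0$ and $2$ after $x=1$. Every best response of $\mathbf R$ therefore plays $y=x$. Against it, a human with $\theta=1$ earns $1-2=-1$ from the expert's choice $x=1$, and $0$ from $x=0$. Switching at $\theta=1$ raises the value by $1/3$. ∎
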